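# Local Convergence of a Projection Method to the Nearest Point of a Nonconvex Solution Set in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the shrinking projection method for a common solution of a Lipschitz variational inequality, a nonexpansive fixed point problem, and a zero point problem for the sum of two monotone operators. Without monotonicity, the solution set may be nonconvex and the cuts of the method may remove solutions. We ask when the method still finds the solution nearest to its initial point. Under a local error bound and a relaxed Minty inequality, it does so from all initial points close to a given solution, at the rate $O(n^{-1/2})$. The relaxed inequality follows from the error bound if the operator has a Lipschitz derivative that is monotone at the common solutions. No dual solution is needed. For equations with an error bound and a $1/2$-Hölder derivative, this local behavior holds for all admissible parameters if and only if the solution set is prox-regular and the derivative is monotone on it. The exponent $1/2$ cannot be lowered.

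**MSC:** 47J25; 47J20; 49J52

**Keywords:** variational inequalities; without monotonicity; nearest points; prox-regular sets; strong convergence theorems; projection methods

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. For a mapping $A:C\to H$, the variational inequality and its dual, or Minty, problem have the solution sets

$$SOL(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$SOL_D(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Given also a nonexpansive mapping $S$ with fixed point set $F(S)$, an inverse-strongly monotone mapping $B$, and a maximal monotone operator $M$, we consider

$$\Theta=SOL(C,A)\cap F(S)\cap(B+M)^{-1}(0).$$

In 1968, Haugazeau [1] proposed projecting a fixed initial point $x_1$ onto successive outer approximations of a convex set. The idea was developed by Bauschke and Combettes [2] and by Takahashi, Takeuchi and Kubota [3]. Gu and Lu [4] combined it with the extragradient method [5] to find a point of $\Theta$ when $A$ is monotone. Such methods identify their limit: it is the solution nearest to $x_1$. Pang [6] proved the rate $O(n^{-1/2})$ for Haugazeau's method under an error bound. In these works, and in recent extensions such as [7], the target set is convex and lies in every cut.

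In 2015, Ye and He [8] replaced monotonicity by the assumption $SOL_D(C,A)\ne\emptyset$ and obtained convergence to some solution; see also [9]. Arunchai, Plubtieng and Seangwattana [10] added the half-spaces of [8] to the method of [4]. They stated that the iterates converge to $P_\Theta x_1$ whenever $SOL_D(C,A)$ and $\Theta$ are nonempty. This statement is false in general (Example 3.8), but it raises a natural question. *When does a method that only projects onto convex sets find the nearest point of the possibly nonconvex set $\Theta$?*

The closest nonconvex results known to us give less than the nearest point. Alternating projections [11] and supporting half-space methods [12] converge locally to some point of an intersection. For non-tangential manifolds, the limit of alternating projections differs from the nearest point by $o(\operatorname{dist})$ [13], and it defines a retraction [14]. For overparameterized least squares, gradient descent finds a solution whose distance from $x_1$ is optimal up to a factor [15].

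Motivated by [10], we prove the following for the method without the additional half-spaces, with its averaging parameters kept away from $0$ and $1$.

1. Under a local error bound and a relaxed Minty inequality, the method converges locally to exactly $P_\Theta x_1$ (Theorem 3.1). If $A'$ is Lipschitz, the relaxed inequality can be replaced by monotonicity of $A'(q)$ at the nearby common solutions $q$ (Corollary 3.2).
2. For $C=H$, convergence to nearest points from an open set, over an interval of averaging parameters, forces $\Theta$ to be prox-regular there. Such convergence from all points forces convexity (Theorem 3.3).
3. For equations with an error bound and a $1/2$-Hölder derivative, prox-regularity and monotonicity of the derivative at solutions are together necessary and sufficient (Theorem 3.4). Sufficiency fails for every smaller exponent (Theorem 3.5).

The reason for the first result is simple. As long as a nearest solution $q$ has not been cut off, the iterates satisfy

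$$\|x_n-q\|^2\le 2\operatorname{dist}(x_1,\Theta)\operatorname{dist}(x_n,\Theta).$$

In this region the effect of curvature is smaller than the slack in the next cut. Other solutions may be lost, but $q$ survives.

## 2. Preliminaries

The following assumptions are in force throughout. The mapping $A:C\to H$ is $L$-Lipschitz, $S:C\to C$ is nonexpansive, and $B:C\to H$ is $\beta$-inverse-strongly monotone. The operator $M$ is maximal monotone with domain in $C$, and $\Theta\neq\emptyset$. We write $J_s=(I+sM)^{-1}$ and

$$d(x)=\operatorname{dist}(x,\Theta),\qquad \mathcal R(x)=\|x-P_C(x-Ax)\|+\|x-Sx\|+\|x-J_1(x-Bx)\|.$$

The set $\Theta$ is closed. The sets $F(S)$ and $(B+M)^{-1}(0)$ are convex, being fixed point sets of nonexpansive mappings. The first four lemmas are standard.

**Lemma 2.1.** *If $K$ is closed and convex, $x\in H$ and $q\in K$, then $\|P_Kx-q\|^2\le\|x-q\|^2-\|x-P_Kx\|^2$.*

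**Lemma 2.2.** *Let $x\in C$, $0<\rho<1/L$ and $0<s<2\beta$. Put*

$$v=J_s(x-sBx),\qquad z=P_C(v-\rho Av),\qquad w=P_C(v-\rho Az).$$

*Then $\|w-z\|\le\|v-z\|$. Moreover, every $q\in\Theta$ satisfies $\|z-q\|\le2\|x-q\|$ and*

$$\|w-q\|^2\le\|x-q\|^2-\Big(1-\frac{s}{2\beta}\Big)\|x-v\|^2-(1-\rho^2L^2)\|v-z\|^2-2\rho\langle Az,z-q\rangle. \tag{2.1}$$

*Proof.* The first claim follows from $\rho L<1$. By the assumptions on $M$ and $B$,

$$\langle x-v,v-q\rangle\ge s\langle Bx-Bq,v-q\rangle\ge-\frac{s}{4\beta}\|x-v\|^2.$$

Hence $\|v-q\|^2\le\|x-q\|^2-(1-\frac{s}{2\beta})\|x-v\|^2$. Since $q=P_C(q-\rho Aq)$, we get $\|z-q\|\le2\|v-q\|\le2\|x-q\|$. Lemma 2.1 gives

$$\|w-q\|^2\le\|v-q\|^2-\|v-z\|^2-\|z-w\|^2+2\langle v-\rho Az-z,w-z\rangle-2\rho\langle Az,z-q\rangle.$$

By the definition of $z$, we have $\langle v-\rho Az-z,w-z\rangle\le\rho L\|v-z\|\|w-z\|$, and (2.1) follows. ∎

**Lemma 2.3.** *For $x,g\in H$ and $s>0$, we have $\min\{1,s\}\|x-J_1(x-g)\|\le\|x-J_s(x-sg)\|$. The same holds with both resolvents replaced by $P_C$.*

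*Proof.* Put $u_s=x-J_s(x-sg)$. Monotonicity gives $\langle u_s-su_1,u_s-u_1\rangle\le0$. Thus $(\|u_s\|-s\|u_1\|)(\|u_s\|-\|u_1\|)\le0$. For the last claim, take $M$ to be the normal cone $N_C$. ∎

**Lemma 2.4.** *Let $u^k\to u$, $a_j^k\to a_j$ in $H$, and $b_j^k\to b_j$ in $\mathbb R$, for $1\le j\le m$. Let $K^k=\{p:\langle a_j^k,p\rangle\le b_j^k\ \forall j\}$, and define $K$ likewise from $a_j,b_j$. If some $p_0$ satisfies all inequalities defining $K$ strictly, then $P_{K^k}u^k\to P_Ku$.*

*Proof.* Put $p=P_Ku$. For each $t\in(0,1]$, the point $(1-t)p+tp_0$ eventually lies in $K^k$. So $p^k=P_{K^k}u^k$ satisfies $\limsup\|u^k-p^k\|\le\|u-p\|$. Every weak cluster point of $\{p^k\}$ lies in $K$, and hence equals $p$. Weak convergence and the bound on the norms give strong convergence. ∎

A vector $\nu$ is a *Fréchet normal* to $\Theta$ at $q\in\Theta$ if $\langle\nu,q'-q\rangle\le o(\|q'-q\|)$ as $q'\to q$ in $\Theta$. For our purposes, (i) below may serve as the definition of prox-regularity.

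**Lemma 2.5** ([16, Proposition 1.2 and Theorem 1.3], [17]).

(i) *$\Theta$ is prox-regular at $\bar q\in\Theta$ if and only if $d^2$ is continuously Fréchet differentiable near $\bar q$.*

(ii) *In that case there is $\kappa>0$ such that $\langle\nu,q'-q\rangle\le\kappa\|\nu\|\|q'-q\|^2$ for all $q,q'\in\Theta$ near $\bar q$ and all Fréchet normals $\nu$ at $q$.*

(iii) *If $P_\Theta$ is defined, single-valued and continuous on all of $H$, then $\Theta$ is convex.*

Finally, a bounded linear monotone operator $G$ satisfies $\ker G=\ker G^*$. Indeed, a vector in either kernel is annihilated by the positive semidefinite operator $G+G^*$. All derivatives below are Fréchet derivatives.

## 3. Main results

We first treat the common solution problem and then reduce it to a single operator. A *parameter range* is a product $\Pi$ of three compact intervals with $\Pi\subset(0,1/L)\times(0,2\beta)\times(0,1)$. Its third factor is written $[\underline\alpha,\overline\alpha]$.

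**Algorithm 1.** Choose $x_1\in C$ and $(\rho_n,s_n,\alpha_n)\in\Pi$. Put $C_1=C$.

**Step 1.** Compute $v_n=J_{s_n}(x_n-s_nBx_n)$.

**Step 2.** Compute $z_n=P_C(v_n-\rho_nAv_n)$ and $w_n=P_C(v_n-\rho_nAz_n)$.

**Step 3.** Compute $y_n=\alpha_nx_n+(1-\alpha_n)Sw_n$.

**Step 4.** Compute $x_{n+1}=P_{C_{n+1}}x_1$, where $C_{n+1}=\{p\in C_n:\|y_n-p\|\le\|x_n-p\|\}$.

With $g_n=x_n-Sw_n$, the inequality in Step 4, called the $n$-th *cut*, reads

$$\langle g_n,x_n-p\rangle\ge\frac{1-\alpha_n}{2}\|g_n\|^2. \tag{3.1}$$

The algorithm is *exact from $x_1$ for $\Pi$* if, for all parameter sequences in $\Pi$, the sets $C_n$ are nonempty and $\{x_n\}$ converges strongly to a point of $\Theta$ nearest to $x_1$. It is *locally exact at $\bar q\in\Theta$* if, for every $\Pi$, it is exact from all $x_1\in C$ in some neighborhood of $\bar q$. The neighborhood may depend on $\Pi$.

We use two conditions at a point $\bar q\in\Theta$.

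**(E)** There is $\tau>0$ such that $d(x)\le\tau\mathcal R(x)$ for all $x\in C$ near $\bar q$.

**(Q)** For every $\varepsilon>0$ there are $K>0$ and a neighborhood $W$ of $\bar q$ such that

$$\langle Az,z-q\rangle\ge-\varepsilon\, d(z)^2-K\|z-q\|^4\qquad\forall z\in C\cap W,\ q\in\Theta\cap W.$$

Condition (E) is an error bound of the usual kind [18]. Without its last term, (Q) resembles the weak Minty condition of [19]. That term allows $\Theta$ to be curved.

**Theorem 3.1.** *Suppose that (E) and (Q) hold at $\bar q\in\Theta$, and let $\Pi$ be a parameter range. There are $\delta,\mu>0$ such that every $x_1\in C$ with $\|x_1-\bar q\|<\delta$ has a unique nearest point $P_\Theta x_1$ in $\Theta$, Algorithm 1 is well defined, and*

$$\|x_{n+1}-P_\Theta x_1\|\le\frac{4\mu\, d(x_1)}{\sqrt n}\qquad\forall n\ge1. \tag{3.2}$$

*In particular, Algorithm 1 is locally exact at $\bar q$.*

*Proof.* We begin with a single step. For $x\in C$ and $(\rho,s,\alpha)\in\Pi$, define $v,z,w$ as in Lemma 2.2 and put

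$$y=\alpha x+(1-\alpha)Sw,\quad D=d(x),\quad h=\|x-Sw\|,\quad \sigma=\|x-v\|+\|v-z\|.$$

By (2.1), there is $c_1>0$, uniform over $\Pi$, such that

$$\|Sw-q\|^2\le\|x-q\|^2-c_1\sigma^2-2\rho\langle Az,z-q\rangle\qquad\forall q\in\Theta. \tag{3.3}$$

We also have

$$\|x-P_C(x-\rho Ax)\|\le\|x-z\|+2\|x-v\|\le3\sigma,\qquad \|x-Sx\|\le h+\|w-x\|\le h+2\sigma.$$

Hence Lemma 2.3 and (E) give $c_2>0$, uniform over $\Pi$, such that

$$D\le\tau h+c_2\sigma \tag{3.4}$$

for $x$ near $\bar q$. Put $c_3=\max\{2\tau,16c_2^2/c_1\}$ and choose $\varepsilon>0$ so small that

$$\varepsilon':=\frac{40\varepsilon}{L}\le\min\Big\{\frac{c_1}{8c_2^2},\frac{\underline\alpha}{c_3^2}\Big\}.$$

Take $K$ and $W$ from (Q), and put $\eta=\sqrt{\varepsilon/K}$. We consider the points $q\in\Theta$ with

$$\|x-q\|^2\le\eta\, d(x). \tag{3.5}$$

Note that $d(x)\le\|x-\bar q\|$ and $\|z-\bar q\|\le2\|x-\bar q\|$. So there is $\delta\in(0,\eta/2]$ such that, whenever $\|x-\bar q\|<2\delta$, inequality (3.4) holds and $W$ contains $z$ and all points $q$ satisfying (3.5).

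Fix such an $x$. Lemma 2.2 gives $d(z)\le2D$. Under (3.5) it also gives $K\|z-q\|^4\le16\varepsilon D^2$. Thus (3.3) and (Q) show that (3.5) implies

$$\|Sw-q\|^2\le\|x-q\|^2-c_1\sigma^2+\varepsilon'D^2. \tag{3.6}$$

We claim that $D\le c_3h$. We may assume $D>0$. Since $D<\eta$, there are points $q$ satisfying (3.5) with $\|x-q\|$ arbitrarily close to $D$. As $\|Sw-q\|^2\ge\|x-q\|^2-2h\|x-q\|$, inequality (3.6) yields

$$c_1\sigma^2\le2hD+\varepsilon'D^2.$$

If $\tau h\ge D/2$, the claim holds. Otherwise (3.4) gives $\sigma\ge D/(2c_2)$, so $c_1D^2/(8c_2^2)\le2hD$ and the claim holds again. With $\mu=c_3/(1-\overline\alpha)$ we obtain

$$d(x)\le\mu\|x-y\|. \tag{3.7}$$

Moreover, every $q\in\Theta$ satisfying (3.5) obeys

$$\begin{aligned}\|y-q\|^2&=\alpha\|x-q\|^2+(1-\alpha)\|Sw-q\|^2-\alpha(1-\alpha)h^2\\&\le\|x-q\|^2+(1-\alpha)(\varepsilon'D^2-\alpha h^2)\le\|x-q\|^2.\end{aligned} \tag{3.8}$$

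Next, we follow the iterates. Let $\|x_1-\bar q\|<\delta$ and $d_1=d(x_1)$. If $d_1=0$ the sequence is constant, so assume $d_1>0$. Take any sequence $\{q_k\}\subset\Theta$ with $\|x_1-q_k\|\to d_1$. We show by induction that each $C_n$ contains $q_k$ for all large $k$.

This is clear for $n=1$. If it holds for $n$, then $x_n=P_{C_n}x_1$ is defined, and Lemma 2.1 gives

$$\limsup_{k\to\infty}\|x_n-q_k\|^2\le e_n:=d_1^2-\|x_n-x_1\|^2. \tag{3.9}$$

In particular, $\|x_n-x_1\|\le d_1$, so $\|x_n-\bar q\|<2\delta$. Also,

$$e_n\le2d_1\big(d_1-\|x_n-x_1\|\big)\le2d_1\,d(x_n). \tag{3.10}$$

If $x_n\in\Theta$, then $y_n=x_n$ and $C_{n+1}=C_n$. Otherwise $e_n<\eta\,d(x_n)$, because $2d_1<\eta$. Then (3.5) holds for $x_n$ and $q_k$ when $k$ is large, and (3.8) gives $q_k\in C_{n+1}$. The induction is complete.

Finally, $x_{n+1}\in C_{n+1}$ implies $\|x_n-y_n\|\le2\|x_n-x_{n+1}\|$. By Lemma 2.1, (3.7) and (3.10),

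$$e_n-e_{n+1}\ge\|x_{n+1}-x_n\|^2\ge\frac{d(x_n)^2}{4\mu^2}\ge\frac{e_n^2}{16\mu^2d_1^2}.$$

This is the type of recursion used in the convex case in [6]. While $e_{n+1}>0$, it gives $1/e_{n+1}\ge1/e_n+1/(16\mu^2d_1^2)$. Therefore $e_{n+1}\le16\mu^2d_1^2/n$ for all $n$.

By (3.9), $\{q_k\}$ is a Cauchy sequence. Its limit $q$ is a nearest point of $\Theta$, and $\|x_n-q\|^2\le e_n$. The minimizing sequence was arbitrary and $\{x_n\}$ does not depend on it. So the nearest point is unique, and (3.2) follows. ∎

For a smooth operator satisfying (E), condition (Q) can be checked at the common solutions alone.

**Corollary 3.2.** *Suppose that (E) holds at $\bar q\in\Theta$ and that, near $\bar q$, the mapping $A$ is the restriction of a mapping with Lipschitz derivative. If $A'(q)$ is monotone for all $q\in\Theta$ near $\bar q$, then (Q) holds at $\bar q$, and hence so does the conclusion of Theorem 3.1.*

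*Proof.* All points below are taken sufficiently near $\bar q$. Let $\Lambda$ be a Lipschitz constant of $A'$. Comparing $x$ with almost nearest points of $\Theta$, we get

$$\langle A'(x)u,u\rangle\ge-\Lambda\, d(x)\|u\|^2\qquad\forall u\in H. \tag{3.11}$$

We first show that chords of $\Theta$ stay close to $\Theta$. For $q,q'\in\Theta$ and $t\in[0,1]$, put

$$\ell=\|q-q'\|,\quad q_t=(1-t)q+tq',\quad g=(1-t)Aq+tAq',\quad m=\max_{0\le t\le1}d(q_t).$$

Integrating (3.11) gives $\langle Aq'-Aq,q'-q\rangle\ge-\Lambda m\ell^2$. Since $q,q'\in SOL(C,A)$, every $p\in C$ satisfies

$$\langle g,p-q_t\rangle\ge t(1-t)\langle Aq'-Aq,q'-q\rangle\ge-\Lambda m\ell^2/4.$$

For $p=P_C(q_t-g)$ this yields $\|q_t-p\|^2\le\langle g,q_t-p\rangle\le\Lambda m\ell^2/4$. Furthermore, $\|Aq_t-g\|\le\Lambda\ell^2/8$, and $q_t\in F(S)\cap(B+M)^{-1}(0)$ by convexity. Applying (E) to $q_t$ and maximizing over $t$, we find

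$$m\le\frac{\tau\ell\sqrt{\Lambda m}}2+\frac{\tau\Lambda\ell^2}8\le\frac m2+\frac{(\tau^2+\tau)\Lambda\ell^2}{8}.$$

Thus $m\le\kappa\ell^2$ with $\kappa=(\tau^2+\tau)\Lambda/4$.

Now let $z\in C$ and $q\in\Theta$. Choose $q'\in\Theta$ with $\|z-q'\|\le2d(z)$. Then $\ell\le3\|z-q\|$, so every point of the segment $[q,z]$ is within $2d(z)+9\kappa\|z-q\|^2$ of $\Theta$. By (3.11),

$$\langle Az,z-q\rangle\ge\langle Az-Aq,z-q\rangle\ge-2\Lambda\, d(z)\|z-q\|^2-9\kappa\Lambda\|z-q\|^4.$$

Young's inequality gives (Q). ∎

For instance, let $\dim H\ge2$, let $C$ be the closed ball of radius $2$ about $0$, and take $Ax=(\|x\|^2-1)x$, $S=I$, $B=0$, $M=N_C$. Then $\Theta$ consists of $0$ and the unit sphere, and Corollary 3.2 applies at every point of the sphere. For distinct unit vectors $p,q$ and $z=(1-t)p$, we have

$$\langle Az,z-q\rangle=-t\|p-q\|^2+O(t^2),\qquad\|Az\|^2=O(t^2).$$

So no unit vector $q$ satisfies a weak Minty inequality $\langle Az,z-q\rangle\ge-c\|Az\|^2$, even locally.

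The next theorem shows that, for $C=H$ and nonconvex $\Theta$, exactness cannot be global. It needs neither (E) nor smoothness.

**Theorem 3.3.** *Let $C=H$, let $U\subset H$ be open, and let $\Pi$ be a parameter range with $\underline\alpha<\overline\alpha$. If Algorithm 1 is exact from every point of $U$ for $\Pi$, then $\Theta$ is prox-regular at every point of $\Theta\cap U$. If $U=H$, then $\Theta$ is convex.*

*Proof.* Fix constant parameters $(\rho,s,\overline\alpha)\in\Pi$, and let $Ru$ be the limit of the run from $u\in U$. We show that $R$ is continuous. Let $u^k\to u$, and denote the corresponding iterates by $x_n^k$ and $x_n$.

We claim that if $g_j\ne0$ for all $j<n$ in the run from $u$, then some point satisfies its first $n-1$ cuts strictly, and $x_j^k\to x_j$ for $j\le n$. This is trivial for $n=1$. Assume it for $n$, and let $g_n\ne0$. The run in which $\alpha_n$ is changed to $\underline\alpha$ is also well defined. By (3.1), some point of $C_n$ therefore satisfies the original $n$-th cut strictly. Moving it slightly toward a strict point of the earlier cuts gives a strict point of all $n$ cuts. The coefficients of a cut depend continuously on the iterate, so Lemma 2.4 gives $x_{n+1}^k\to x_{n+1}$. This proves the claim.

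The point $Ru^k$ satisfies every cut of its own run, and $\|Ru^k-u^k\|=d(u^k)$. For each $n$ covered by the claim, Lemma 2.1 thus gives

$$\limsup_{k\to\infty}\|Ru^k-x_n\|^2\le d(u)^2-\|x_n-u\|^2.$$

If no $g_n$ vanishes, let $n\to\infty$. Otherwise take the first $n$ with $g_n=0$; the run is constant from then on, so $x_n=Ru$. In both cases $Ru^k\to Ru$.

For $u,u'\in U$ we have

$$\|u'-Ru'\|^2-\|u-Ru'\|^2\le d(u')^2-d(u)^2\le\|u'-Ru\|^2-\|u-Ru\|^2.$$

Hence $d^2$ has the continuous gradient $2(u-Ru)$ on $U$. If $q$ is any nearest point to $u$, then $\|\cdot-q\|^2-d^2$ is minimal at $u$, so $q=Ru$. Lemma 2.5(i) and (iii) complete the proof. ∎

Setting $S=I$, $B=0$ and $M=N_C$ gives the following algorithm, for which $\Theta=SOL(C,A)$.

**Algorithm 2.** Choose $x_1\in C$ and $\rho_n,\alpha_n$ as in Algorithm 1. Put $C_1=C$.

**Step 1.** Compute $z_n=P_C(x_n-\rho_nAx_n)$.

**Step 2.** Compute $y_n=\alpha_nx_n+(1-\alpha_n)P_C(x_n-\rho_nAz_n)$.

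**Step 3.** Compute $x_{n+1}=P_{C_{n+1}}x_1$, where $C_{n+1}=\{p\in C_n:\|y_n-p\|\le\|x_n-p\|\}$.

When $C=H$, we have $\Theta=A^{-1}(0)$, $\mathcal R(x)=\|Ax\|$ and $g_n=\rho_nAz_n$.

**Theorem 3.4.** *Let $C=H$ and $\Theta=A^{-1}(0)$. Suppose that $A$ has a locally $1/2$-Hölder derivative on an open set $V$, and that (E) holds at every point of $\Theta\cap V$. The following are equivalent.*

(a) *Algorithm 2 is locally exact at every point of $\Theta\cap V$.*

(b) *For every $q\in\Theta\cap V$, the set $\Theta$ is prox-regular at $q$ and $A'(q)$ is monotone.*

(c) *Condition (Q) holds at every point of $\Theta\cap V$.*

*If $A'$ is locally Lipschitz on $V$, then prox-regularity may be omitted from (b).*

*Proof.* We first linearize (E). Let $p\in\Theta\cap V$, $G=A'(p)$ and $N=(\ker G)^\perp$. For $u\in H$ and $t\downarrow0$, condition (E) provides points $p+tu_t\in\Theta$ with $\|u-u_t\|\le\tau\|Gu\|+o(1)$. Since $A(p+tu_t)=0$, we have $Gu_t\to0$. A weak cluster point of $u_t$ lies in $\ker G$, and so

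$$\|P_Nu\|\le\tau\|Gu\|\qquad\forall u\in H. \tag{3.12}$$

Thus $G$ has closed range. Also, $\|P_N(q-p)\|=o(\|q-p\|)$ as $q\to p$ in $\Theta$. Hence every vector of $N$ is a Fréchet normal at $p$.

(b) ⇒ (c). Let $z\in H$ and $q\in\Theta$ be near a point $\bar q\in\Theta\cap V$. Put $D=d(z)$, choose $p\in\Theta$ with $\|z-p\|\le2D$, and define $G$ and $N$ at $p$. Lemma 2.5(ii) with $\nu=P_N(q-p)$ gives

$$\|P_N(q-p)\|\le\kappa\|q-p\|^2\le9\kappa\|z-q\|^2.$$

Since $G$ is monotone, $\ker G=\ker G^*$ and so $\operatorname{ran}G\subset N$. Therefore

$$\langle G(z-p),z-q\rangle\ge\langle G(z-p),P_N(p-q)\rangle\ge-18L\kappa D\|z-q\|^2.$$

If $\Lambda$ is a local Hölder constant of $A'$, then $\|Az-G(z-p)\|\le\Lambda(2D)^{3/2}$. It follows that

$$\langle Az,z-q\rangle\ge-18L\kappa D\|z-q\|^2-\Lambda(2D)^{3/2}\|z-q\|.$$

Young's inequality, with exponents $(2,2)$ and $(4/3,4)$, gives (Q).

(c) ⇒ (a). This is Theorem 3.1.

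(a) ⇒ (b). Prox-regularity follows from Theorem 3.3. Translate the solution under consideration to $0$, and define $G$ and $N$ there. We may assume $N\ne\{0\}$. Fix a unit vector $\nu\in N$ and $\rho\in(0,1/L)$.

For small $t>0$, a nearest point $q$ to $t\nu$ satisfies $\|q\|\le2t$ and $\|q\|^2\le2t\langle\nu,q\rangle\le2t\kappa\|q\|^2$. So $q=0$. By (a), for all small $t$, the point $0$ satisfies every cut of every run from $t\nu$ with $\rho_n=\rho$ and $\alpha_n\in[\frac14,\frac12]$.

Let $\{x_n^t\}$ be the run with $\alpha_n=\frac12$. The derivative at $0$ of $x\mapsto\rho A(x-\rho Ax)$ is

$$T=\rho G(I-\rho G).$$

Since $\rho\|G\|<1$, we have $\ker T=\ker G$. Define the linearized run by $K_1=H$ and

$$\xi_n=P_{K_n}\nu,\qquad K_{n+1}=\Big\{p\in K_n:\langle T\xi_n,\xi_n-p\rangle\ge\tfrac14\|T\xi_n\|^2\Big\},$$

stopping if $\xi_n=0$. We show by induction that $0$ satisfies the inequalities defining $K_n$ strictly, and that $x_n^t/t\to\xi_n$ as $t\downarrow0$.

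This is clear for $n=1$. Assume it up to $n$. Since $0\in K_n$,

$$\|\xi_n\|^2\le\langle\nu,\xi_n\rangle. \tag{3.13}$$

Let $\xi_n\ne0$. As $\nu\perp\ker T$, inequality (3.13) shows that $T\xi_n\ne0$. Change the $n$-th averaging parameter of the run from $t\nu$ to $\frac14$, put $p=0$ in (3.1), divide by $t^2$, and let $t\downarrow0$. We obtain

$$\langle T\xi_n,\xi_n\rangle\ge\tfrac38\|T\xi_n\|^2>\tfrac14\|T\xi_n\|^2. \tag{3.14}$$

So $0$ satisfies the new inequality strictly, and Lemma 2.4 gives $x_{n+1}^t/t\to\xi_{n+1}$. This completes the induction.

The linearized run either stops at $0$ or converges to $0$. Indeed, if it is infinite, then $\|\xi_n-\nu\|$ is nondecreasing and at most $1$. By Lemma 2.1, $\{\xi_n\}$ is a Cauchy sequence. Since $\|T\xi_n\|\le4\|\xi_n-\xi_{n+1}\|$, its limit lies in $\ker G$, and (3.13) shows that the limit is $0$.

Each $K_n$ is invariant under translations by $(\operatorname{ran}G)^\perp$, and $\operatorname{ran}G$ is closed. Hence $\nu-\xi_n\in\operatorname{ran}G$ for all $n$, and so $\nu\in\operatorname{ran}G$. Also, (3.14) for $n=1$ gives $\langle G(I-\rho G)\nu,\nu\rangle\ge0$. Since $\nu$ and $\rho$ were arbitrary,

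$$N\subset\operatorname{ran}G=G(N),\qquad\langle G\nu,\nu\rangle\ge0\quad\forall\nu\in N.$$

Thus $G_0=P_NG|_N$ is monotone and maps $N$ onto $N$. Since $\ker G_0=\ker G_0^*$, it is injective. Given $u\in N$, choose $u'\in N$ with $Gu'=G_0u$. Then $G_0u'=G_0u$, so $u'=u$ and $Gu\in N$. Consequently,

$$\langle Gx,x\rangle=\langle G_0P_Nx,P_Nx\rangle\ge0\qquad\forall x\in H.$$

This proves (b). The last assertion of the theorem follows from Corollary 3.2. ∎

The Hölder exponent in Theorem 3.4 is optimal, even when $\Theta$ is a line and a dual solution exists.

**Theorem 3.5.** *For every $\gamma\in(0,\frac12)$ there is a Lipschitz mapping $A:\mathbb R^2\to\mathbb R^2$ with $\gamma$-Hölder derivative such that $SOL_D(\mathbb R^2,A)\ne\emptyset$, the set $\Theta=A^{-1}(0)$ is a line through $0$, condition (E) holds and $A'$ is monotone at every point of $\Theta$, but Algorithm 2 is not locally exact at $0$.*

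*Proof.* Let $\chi\ge0$ be smooth, equal to $1$ on the closed unit disc, and supported in the disc of radius $2$. Define

$$A(a,b)=\big(\chi(a,b)|b|^{1+\gamma},\,b\big).$$

Then $\Theta=\mathbb R\times\{0\}$, $d(x)\le\|Ax\|$, and $A'=\operatorname{diag}(0,1)$ on $\Theta$. The point $(-2,0)$ is a dual solution.

Take $x_1=(0,\delta)$ with $0<\delta\le\frac12$, any constant $\rho_n=\rho<1/L$, and any admissible $\alpha_n$. Note that $\rho<1$. Suppose that the run $x_n=(a_n,b_n)$ is well defined and converges to $P_\Theta x_1=0$. Then $0\in C_n$ for all $n$, so

$$\|x_n\|^2\le\delta b_n. \tag{3.15}$$

In particular, $x_n$ and $z_n$ lie in the unit disc. If $b_n>0$, then $g_n$ is a positive multiple of $(\theta_n,1)$, where $\theta_n=((1-\rho)b_n)^\gamma$.

Let $n\ge2$ and suppose that $b_1,\dots,b_{n-1}>0$. The optimality condition for projection onto a polyhedron gives $x_1-x_n=\sum_{j<n}\lambda_j(\theta_j,1)$ with $\lambda_j\ge0$. Hence

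$$-a_n\ge(\delta-b_n)\min_{j<n}\theta_j. \tag{3.16}$$

This excludes $x_n=0$, so $b_n>0$ by (3.15). By induction, all $b_n$ are positive.

Since $b_n\to0$, there are infinitely many $n$ with $b_n\le\min_{j<n}b_j$. The $n$-th cut contains $0$, so $\theta_na_n+b_n\ge0$. For these $n$, (3.16) gives

$$b_n\ge(\delta-b_n)\theta_n^2=(\delta-b_n)(1-\rho)^{2\gamma}b_n^{2\gamma}.$$

As $2\gamma<1$ and $b_n\to0$, this is impossible. ∎

Corollary 3.2 also applies to underdetermined nonlinear equations. Their nearest solutions can be computed locally by methods of constrained optimization. Algorithm 2 finds them from the least squares gradient alone.

**Corollary 3.6.** *Let $\Phi$ map a neighborhood of $\bar q\in H$ into a Hilbert space and have a Lipschitz second derivative. Suppose that $\Phi(\bar q)=0$ and $\Phi'(\bar q)$ is surjective. Let $C$ be a sufficiently small closed ball centered at $\bar q$, and let $Ax=\Phi'(x)^*\Phi(x)$. For each parameter range and all $x_1$ sufficiently near $\bar q$, Algorithm 2 converges to the zero of $\Phi$ nearest to $x_1$, at the rate (3.2).*

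*Proof.* If $C$ is small, then $A$ and $A'$ are Lipschitz on $C$, and $\|Ax\|\ge c\|\Phi(x)\|$ there for some $c>0$. Hence $\Theta$ and $\Phi^{-1}(0)$ agree in the interior of $C$. The Lyusternik–Graves theorem [20] gives $\operatorname{dist}(x,\Phi^{-1}(0))\le c'\|\Phi(x)\|$ near $\bar q$. Since $\mathcal R(x)=\|Ax\|$ near $\bar q$, condition (E) holds. At a zero $q$ of $\Phi$, the operator $A'(q)=\Phi'(q)^*\Phi'(q)$ is monotone. Apply Corollary 3.2. ∎

**Example 3.7.** The error bound cannot be dropped from Corollary 3.2. On $C=\mathbb R^2$, let

$$A(a,b)=a^2b^2e^{-a^2-b^2}(a,b).$$

This mapping is smooth and Lipschitz, and $0$ is a dual solution. Its zero set is the union of the two axes, on which $A'=0$. This set is not prox-regular at $0$. By Theorem 3.3, Algorithm 2 is not locally exact there.

**Example 3.8.** The additional half-spaces of [10] can destroy local exactness. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and take

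$$C=[-1,1]\times\{\zeta:|\zeta|\le1\},\qquad A(a,\zeta)=(a|\zeta|^2,\,i\zeta),$$

with $S=I$, $B=0$ and $M=N_C$. Then $\Theta=[-1,1]\times\{0\}$. Since $\langle A(a,\zeta),(a,\zeta)\rangle=a^2|\zeta|^2\ge0$, we have $0\in SOL_D(C,A)$. So the hypotheses of [10, Theorem 3.1] hold.

At $\bar q=(\frac12,0)$, condition (E) holds with $\tau=1$, and $A'$ is skew on $\Theta$. By Corollary 3.2, Algorithm 1 above converges to $\bar q$ from $x_1=(\frac12,\zeta_1)$ for all small $\zeta_1\ne0$.

The algorithm of [10] also confines all later iterates to the half-space

$$H_1=\{p:\langle Au_1,p-u_1\rangle\le0\},$$

where its line search gives $u_1=x_1-tAx_1$ for some $t\in(0,\rho_1]$. Write $u_1=(a,\zeta)$. For small $\zeta_1\neq0$, we have $0<a<\frac12$ and $\zeta=(1-it)\zeta_1\ne0$. Therefore

$$\langle Au_1,\bar q-u_1\rangle=a|\zeta|^2\big(\tfrac12-a\big)>0.$$

Thus $P_\Theta x_1=\bar q\notin H_1$, and that algorithm cannot converge to $P_\Theta x_1$.

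## 4. Conclusions

Under a local error bound and condition (Q), the shrinking projection method finds the nearest common solution from nearby initial points, even when the solution set is nonconvex and no dual solution exists. If $A'$ is Lipschitz, (Q) can be replaced by monotonicity of $A'$ at the nearby common solutions. For equations with an error bound and a $1/2$-Hölder derivative, monotonicity of $A'$ at the solutions together with prox-regularity characterizes local exactness, and the exponent is optimal. The necessity results assume $C=H$; we do not characterize local exactness at boundary solutions of a constrained problem.
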